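# Optimal Sliding Windows for On-Policy Reinforcement Learning in Stationary and Non-Stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sliding-window return was recently proposed as one objective for both stationary and non-stationary tasks. Its main guarantee bounds the gap between its expected loss and the average-return loss, in stationary environments that contract in one step. We sharpen this bound and remove both restrictions. We then extend it to the loss computed from a single trajectory of length $n$, and determine the smallest error that any method can achieve, **including the leading constant**. Let $\beta$ bound the Dobrushin coefficient, let $\epsilon$ be the clipping range, and put $k_n=\log n/(2\log(1/\beta))$. In stationary environments with long-run reward variance at most $\sigma^2\le 1/4$, the minimax mean squared error is asymptotic to $\epsilon^2\sigma^2k_n/n$. In non-stationary environments with mean-square reward drift at most $v$, it is asymptotic to $\mathscr C^2\epsilon^2vk_n^2/n$, where $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant of Fourier analysis. One algorithm attains both values without knowing which case holds. The original flat window is optimal in the first case. In the second it is strictly suboptimal, for every window length and every critic learned from the past.

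## 1 Introduction

On-policy methods such as PPO (Schulman et al. (2017)) improve a policy by maximizing a surrogate loss. When long-run performance matters, the appropriate loss is that of the average return (Zhang & Ross (2021)). It credits each action with all later rewards, so a practical method has to discount or truncate.

The paper *A Unified Objective for On-Policy Reinforcement Learning in Stationary and Non-Stationary Environments*, cited below as [kSW], truncates after $k$ undiscounted rewards. Its Theorem 4 compares the resulting loss $\mathcal L_k$ with the average-return loss $\bar{\mathcal L}$:

$$|\bar{\mathcal L}-\mathcal L_k|\le \mathcal O\!\left(\frac{D\,\xi_k}{1-\beta}\right).\tag{1}$$

Here $D$ is the largest total variation distance between the old and new policies, $\xi_k$ bounds the distance to stationarity after $k-1$ steps, and $\beta<1$ is the Dobrushin coefficient.

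This bound needs a stationary distribution. It also concerns an expectation that the learner cannot evaluate, so it always favors a longer window. Finally, it does not say whether another objective would do better. We therefore ask:

*How accurately can the average-return loss be recovered from on-policy data, and which window achieves that accuracy in stationary and non-stationary environments?*

Our contributions are as follows.

(1) We strengthen (1). Theorem 1 needs neither stationarity nor one-step contraction. Inside the PPO clipping range, it replaces $1/(1-\beta)$ by its square root. Theorem 2 extends the comparison to the sampled loss and to general windows.

(2) Our main result, Theorem 3, gives the exact asymptotic minimax error over all estimators in both kinds of environment. A single algorithm attains both values.

(3) We show that reward drift calls for a new window. By Proposition 1, the worst-case mean squared error of a flat window is asymptotically at least 38% above the optimum, whatever its length and critic.

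## 2 Related Works

The bias and variance of truncated or discounted policy gradients were studied by Marbach & Tsitsiklis (2001) and Baxter & Bartlett (2001). The latter ask whether there is a theory of optimal filtering for such estimators. Theorem 3 gives a minimax answer. Weaver & Tao (2001) and Greensmith et al. (2004) analyze baselines, including the average reward. Wei et al. (2020) bound truncation bias by the mixing time in stationary problems.

The closest results come from experimental design. Johari, Peng & Xing (2025) study the sampled flat window with two actions, in time-varying environments that contract in one step. They obtain truncation bias $\mathcal O(\beta^k/(1-\beta))$ and, for fixed $\beta$, variance $\mathcal O(k^2/n)$. An upper bound of order $\log^2n/n$ is therefore already implicit in their work. The augmented estimator of [ATPG] adds history-dependent baselines and has a variance bound of the same order. Hu & Wager (2022) obtain mean squared error $\mathcal O(\log n/n)$ for a different target under a switchback design. To our knowledge, these works give neither a lower bound over all estimators of our target nor an optimal constant.

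Our proofs borrow several ideas. Matching a linear estimator with a one-dimensional subproblem follows Donoho (1994), and least favorable spectra come from robust filtering (Kassam & Poor (1985)). Hidden resetting chains appear in the lower bounds of Hu & Wager (2023), and randomly encoded states in those of Sekhari et al. (2021). We also use martingale projections (McLeish (1975)) and the $\chi^2$ method for mixtures (Ingster & Suslina (2003)). The constant $\mathscr C$ was computed by Hörmander & Bernhardsson (1993). Its polynomial limit, Lemma 1(a), is known (Levin & Lubinsky (2015)). What is new is its role in policy optimization.

## 3 Preliminaries

An environment consists of countable sets $S$ and $A$, an initial distribution, and kernels $P_t(\cdot|s,a)$ and rewards $r_t(s,a)$ for $t\ge0$. We scale rewards so that each $r_t$ has oscillation (supremum minus infimum) at most one. Its level may change with $t$.

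Trajectories are sampled from $\pi_{\rm old}$. The environment is *stationary* if $P_t$ and $r_t$ do not depend on $t$ and $s_0$ has a stationary distribution of $\pi_{\rm old}$.

Fix a candidate policy $\pi_{\rm new}$ that is absolutely continuous with respect to $\pi_{\rm old}$. Write

$$R_t=r_t(s_t,a_t),\qquad X_t=\frac{\pi_{\rm new}(a_t|s_t)}{\pi_{\rm old}(a_t|s_t)}-1,\qquad \mathcal F_t=\sigma(s_0,a_0,\dots,s_t).$$

Let $D$ be the supremum over states of the total variation distance between the policies. Let $\epsilon^2$ bound $\chi^2(\pi_{\rm new}\|\pi_{\rm old})$ at every state. Then

$$\mathbb E[X_t|\mathcal F_t]=0,\qquad \mathbb E[X_t^2|\mathcal F_t]\le\epsilon^2,\qquad \mathbb E\big[|X_t|\,\big|\mathcal F_t\big]\le 2D\le\epsilon.\tag{2}$$

In particular, (2) holds when the policy ratio lies in the clipping range $[1-\epsilon,1+\epsilon]$.

### 3.1 Mixing and Drift

**Definition 1** (Mixing coefficients). Put $\beta_0=1$. For $t\ge1$, let $\beta_t$ be the supremum, over $i,s,s'$, of the total variation distance between the laws of $s_{i+t}$ started from $s_i=s$ and from $s_i=s'$. Put $\tau=\sum_{t\ge0}\beta_t$.

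**Assumption 1.** $\tau<\infty$.

The sequence $\beta_t$ is non-increasing and submultiplicative, and $\beta_1$ is the Dobrushin coefficient. We often use the standard contraction property

$$\operatorname{osc}\,\mathbb E[\phi(s_j)|\mathcal F_i]\le\beta_{j-i}\operatorname{osc}\phi\qquad(i\le j),\tag{3}$$

and the fact that a standard deviation is at most half the oscillation.

**Definition 2** (Drift and long-run variance). Let $\rho_t=\mathbb ER_t$ and $\bar\rho=\frac1n\sum_{t<n}\rho_t$. The drift is $v_n=\frac1n\sum_{t<n}(\rho_t-\bar\rho)^2$. A stationary environment has $v_n=0$, and its long-run variance is $\lim_n\frac1n\operatorname{Var}\sum_{t<n}R_t$.

### 3.2 Average Return and Sliding-Window Return

Let $\Gamma_{ij}=\mathbb E[X_iR_j]$, which vanishes for $j<i$. The losses over $n$ steps are

$$\bar{\mathcal L}_n=\frac1n\sum_{0\le i\le j<n}\Gamma_{ij},\qquad \mathcal L_{k,n}=\frac1n\sum_{0\le i\le j<n,\ j-i<k}\Gamma_{ij}.$$

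These are the usual ratio-weighted advantages, because advantages and $X_i$ both have mean zero given $s_i$. The first is also the derivative of the $n$-step average return in the direction $\pi_{\rm new}-\pi_{\rm old}$. In a stationary environment their limits are exactly the losses in (1):

$$\bar{\mathcal L}=\sum_{t\ge0}\Gamma_{0t},\qquad \mathcal L_k=\sum_{0\le t<k}\Gamma_{0t}.$$

## 4 Optimal Sliding Windows

A *$k$-window* is a real sequence $w\in\ell^2(\mathbb Z)$ with $w_0=\dots=w_{k-1}=1$. The *flat* window $w^\flat$ is zero elsewhere. With $\hat\rho=\frac1n\sum_{j<n}R_j$, a window defines advantages and a sampled loss:

$$\hat A^w_i=\sum_{j=0}^{n-1}w_{j-i}(R_j-\hat\rho),\qquad \hat{\mathcal L}_w=\frac1n\sum_{i=0}^{n-1}X_i\hat A_i^w .$$

Up to a term independent of $\pi_{\rm new}$, this is the unclipped PPO objective. Define

$$\Phi_w(x)=\sum_tw_te^{2\pi\mathrm itx},\qquad \|w\|_{\rm op}=\operatorname*{ess\,sup}_{x\in[0,1]}|\Phi_w(x)|.$$

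We will see that random fluctuations enter the error through $\|w\|_2$, while drift enters through $\|w\|_{\rm op}$. The flat window minimizes the first norm but not the second.

### 4.1 An Adaptive Sliding-Window Algorithm

Let $\mathscr C$ be the least constant such that $|F(0)|\le\mathscr C\int_{\mathbb R}|F|$ for every continuous integrable $F$ whose transform $\int F(x)e^{-2\pi\mathrm i x\xi}dx$ vanishes outside $[-\frac12,\frac12]$. Hörmander & Bernhardsson (1993) showed that $\mathscr C=0.54092882\ldots$. Its discrete analogue is

$$\Lambda_m=\max\Big\{\Big|\sum_jh_j\Big|:\ h\in\mathbb C^m,\ \int_0^1|\Phi_h|\le1\Big\},$$

where $h$ is indexed by any $m$ consecutive integers.

**Lemma 1** (Extremal window).
*(a) $\Lambda_m\le(m+1)\mathscr C$ and $\Lambda_m/m\to\mathscr C$.*

*(b) Put $B_k=\mathscr C(k+\sqrt k+2)$. There is a $k$-window $w^\star$ with $\|w^\star\|_{\rm op}\le B_k$ and $\|w^\star\|_2\le k^{-1/4}B_k$.*

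Appendix A constructs $w^\star$ from a finite convex program that depends only on $k$. For comparison, $\|w^\flat\|_{\rm op}=k$.

---

**Algorithm 1:** Adaptive sliding-window loss

**Input:** a trajectory of length $n$ and a bound $\beta\in(0,1)$ on $\beta_1$.

1. Set $k=\lceil k_n\rceil$, where $k_n=\log n/(2\log(1/\beta))$.
2. Compute the advantages $\hat A_i^{w^\flat}$.
3. If $\frac1n\sum_i(\hat A_i^{w^\flat})^2\le4k^{3/2}$, choose $w=w^\flat$. Otherwise choose $w=w^\star$.
4. Return $\hat{\mathcal L}_w$.

---

The choice of window does not involve $\pi_{\rm new}$, so the same advantages serve every candidate policy.

### 4.2 Comparison with the Loss of Average Return

We begin with the expected losses.

**Theorem 1** (Difference between the expected losses). *Under Assumption 1, for all $k,n\ge1$,*

$$|\bar{\mathcal L}_n-\mathcal L_{k,n}|\le\beta_{k-1}\min\{D\tau,\ \epsilon\sqrt\tau\}.$$

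*In a stationary environment the same bound holds for $|\bar{\mathcal L}-\mathcal L_k|$, and $|\bar{\mathcal L}-\bar{\mathcal L}_n|\le\epsilon\tau^{3/2}/n$.*

*Conversely, for all $k\ge1$, $\beta\in(0,1)$ and $\epsilon\in(0,1]$, some stationary instance with $\beta_t=\beta^t$ and $|X_t|=\epsilon$ has $\bar{\mathcal L}-\mathcal L_k\ge\epsilon\beta^k\sqrt\tau/8$.*

**Remark 1.** In the setting of (1), $\beta_{k-1}\le2\xi_k$ and $\tau\le1/(1-\beta)$. The first term of the minimum thus recovers (1), and the second gives $2\epsilon\xi_k/\sqrt{1-\beta}$. Moreover, $\xi_k<1/2$ implies $\tau\le(k-1)/(1-2\xi_k)$, so the assumption $\beta<1$ can be dropped.

The next theorem treats the loss that is actually computed.

**Theorem 2** (Error of the sampled loss). *Under Assumption 1, every $k$-window satisfies*

$$\big\|\hat{\mathcal L}_w-\bar{\mathcal L}_n\big\|_{L^2}\le\epsilon\left[\beta_{k-1}\sqrt\tau\,\sup_{t\ge k}|1-w_t|+3\|w\|_2\sqrt{\frac\tau n}+\|w\|_{\rm op}\Big(\sqrt{\frac{v_n}n}+\frac\tau n\Big)\right].$$

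### 4.3 Comparison with All Estimators

Fix $\beta\in(0,1)$, $\epsilon\in(0,1]$, $\sigma\in(0,\frac12]$ and $v>0$. Consider environments and policy pairs with $\beta_1\le\beta$ and policy ratio in $[1-\epsilon,1+\epsilon]$. Among these, let

- $\mathcal S$ be the stationary instances with long-run variance at most $\sigma^2$;
- $\mathcal N$ be all instances with $v_n\le v$.

An estimator $T$ is any function of the two policies and the full trajectory $(s_t,a_t,R_t)_{t<n}$. Its risk on a class $\mathcal M$ is $\mathcal R_n(T,\mathcal M)=\sup_{\mathcal M}\mathbb E(T-\bar{\mathcal L}_n)^2$.

**Theorem 3** (Exact minimax error). *As $n\to\infty$,*

$$\inf_T\mathcal R_n(T,\mathcal S)=(1+o(1))\,\frac{\epsilon^2\sigma^2k_n}{n},\qquad \inf_T\mathcal R_n(T,\mathcal N)=(1+o(1))\,\mathscr C^2\,\frac{\epsilon^2v\,k_n^2}{n}.$$

*Algorithm 1 attains both values.*

By Theorem 1, the statement for $\mathcal S$ also holds with $\bar{\mathcal L}$ as the target. On that class, no choice of discounting, bootstrapping or model fitting improves on the flat window to first order.

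Under drift, one might hope that a good critic would suffice. The next result rules this out. A *critic* here is any rule, fixed in advance, that computes a baseline $f_i$ from the observations preceding $a_i$.

**Proposition 1** (Flat windows are suboptimal under drift). *Let $G_i=\sum_{j=i}^{\min(i+k,n)-1}R_j$ and $T=\frac1n\sum_iX_i(G_i-f_i)$. For every choice of $k=k(n)$ and every critic,*

$$\mathcal R_n(T,\mathcal N)\ge\Big(\frac4{\pi^2}-o(1)\Big)\frac{\epsilon^2v\,k_n^2}{n}.$$

Here $4/\pi^2\approx0.405$, whereas $\mathscr C^2\approx0.293$. The proposition covers the advantage in Algorithm 1 of [kSW], the truncated estimator of Johari et al. (2025), and the forward-window estimator of [ATPG] with baselines learned from the past of the trajectory.

## 5 Conclusion

We extended the comparison between the sliding-window and average-return losses to time-varying environments and sampled trajectories, and found the optimal asymptotic error. The flat window is optimal on the stationary class. Under drift, the optimal window comes from the Hörmander–Bernhardsson problem.

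The results have limits. They concern a fixed candidate policy and environments that forget their past, and Algorithm 1 needs a bound on $\beta_1$. The lower bounds in Theorem 3 use state spaces of size polynomial in $n$. The stationary constant is proved optimal only for $\sigma\le1/2$, and the non-stationary constant refers to a mean-square constraint on drift. We report no experiments.

## A Proof of Lemma 1

**(a)** Index $h$ by $1,\dots,m$ and put $N=m+1$. The function

$$F(x)=e^{-\pi\mathrm iNx}\,\Phi_h(x)\Big(\frac{\sin\pi x}{\pi x}\Big)^2$$

has spectrum in $[-N/2,N/2]$, and $F(0)=\sum_jh_j$. The integer translates of the last factor sum to one, so $\int_{\mathbb R}|F|=\int_0^1|\Phi_h|$. Rescaling by $N$ gives $\Lambda_m\le N\mathscr C$.

Conversely, let $F$ be admissible in the definition of $\mathscr C$, with transform $\phi$. Then $\phi$ is continuous and vanishes at $\pm\frac12$. The periodization of $NF(Nx)e^{\pi\mathrm iNx}$ has $L^1[0,1]$ norm at most $\int|F|$. Its Fourier coefficients $h_j=\phi(j/N-\frac12)$ vanish unless $1\le j\le m$. Since $N^{-1}\sum_jh_j\to\int\phi=F(0)$, we get $\liminf\Lambda_m/m\ge\mathscr C$.

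**(b)** Multiplying $h$ by a unit scalar and taking real parts does not increase $\int|\Phi_h|$. Hence there is a real maximizer with

$$\sum_jh_j=\Lambda_m,\qquad \int_0^1|\Phi_h|=1,\qquad |h_j|\le1.\tag{4}$$

Now use the indices $0,\dots,m-1$. By Hahn–Banach, there is $\Psi$ with $\|\Psi\|_\infty=\Lambda_m$ and $\int_0^1\Phi_{h'}\overline\Psi=\sum_jh'_j$ for all $h'\in\mathbb C^m$. Its Fourier coefficients $w_t$ therefore equal one for $0\le t<m$. Equality in Hölder's inequality for the maximizer forces $\Psi=\Lambda_m\Phi_h/|\Phi_h|$ almost everywhere, so $w$ is real.

Take $\ell=\lceil\sqrt k\rceil$ and $m=k+\ell$, and define

$$w^\star_t=\frac1\ell\sum_{u=0}^{\ell-1}w_{t+u}.$$

This is a $k$-window. The averaging kernel has $\ell^1$ norm $1$ and $\ell^2$ norm $\ell^{-1/2}$. Thus $\|w^\star\|_{\rm op}\le\Lambda_m$ and, by Parseval, $\|w^\star\|_2\le\Lambda_m\ell^{-1/2}$. Part (a) gives $\Lambda_m\le B_k$. $\square$

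## B Proof of Theorem 1

We first bound the total influence of old actions on one reward.

**Lemma 2** (Influence of old actions). *For all $i,j$ and $k\ge1$,*

$$\sum_{i'\le j-k}|\Gamma_{i'j}|\le\beta_{k-1}\min\{D\tau,\epsilon\sqrt\tau\},\qquad \sum_{j'}|\Gamma_{ij'}|\le\epsilon\tau.$$

*Proof.* Fix $j$ and let $N_i=\mathbb E[R_j|\mathcal F_i]$. By (3), $\operatorname{osc}N_i\le\beta_{j-i}$ for $i\le j$. For $i<j$ we have $\Gamma_{ij}=\mathbb E[X_iN_{i+1}]$. Subtracting the midpoint of the range of $N_{i+1}$ and using (2) gives $|\Gamma_{ij}|\le D\beta_{j-i-1}$. Likewise $|\Gamma_{jj}|\le D$. Summation and submultiplicativity give the bound $\beta_{k-1}D\tau$. They also give the second claim, since $D(1+\tau)\le\epsilon\tau$.

Next, for $i<j$,

$$|\Gamma_{ij}|=|\mathbb E[X_i(N_{i+1}-N_i)]|\le\epsilon\|N_{i+1}-N_i\|_{L^2}.$$

Put $\ell=\lfloor\tau\rfloor$. Group the indices $i=j-k-t$ into blocks $b\ell\le t<(b+1)\ell$. By orthogonality, the squared norms of the increments in a nonempty block $b$ sum to at most

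$$\operatorname{Var}N_{j-k-b\ell+1}\le\beta_{k-1}^2\beta_{b\ell}^2/4.$$

Cauchy–Schwarz in each block yields

$$\sum_{i\le j-k}|\Gamma_{ij}|\le\frac{\epsilon\sqrt\ell}{2}\,\beta_{k-1}\sum_{b\ge0}\beta_{b\ell}.$$

By monotonicity, the last sum is at most $1+(\tau-1)/\ell\le2$. $\square$

*Proof of Theorem 1.* Averaging Lemma 2 over $j$ gives the first bound. In the stationary case, letting $j\to\infty$ gives the same bound for $\sum_{t\ge k}|\Gamma_{0t}|$, and hence for $|\bar{\mathcal L}-\mathcal L_k|$. Also,

$$|\bar{\mathcal L}-\bar{\mathcal L}_n|\le\frac1n\sum_tt|\Gamma_{0t}|=\frac1n\sum_{k\ge1}\sum_{t\ge k}|\Gamma_{0t}|\le\frac{\epsilon\tau^{3/2}}n.$$

For the converse we introduce the **memory chain**, which is used again below. Actions are $\pm1$, with $\pi_{\rm old}(a)=\frac12$ and $\pi_{\rm new}(a)=\frac{1+\epsilon a}2$, so that $X_t=\epsilon a_t$. The state is a finite word $z=(z(1),z(2),\dots)$. At each step an independent coin erases the word with probability $1-\beta$. Otherwise the current action is put at its front.

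This chain has $\beta_t=\beta^t$ and $\tau=1/(1-\beta)$. In its stationary version, $|z_t|\ge j$ has probability $\beta^j$, and on this event $z_t(j)=a_{t-j}$.

Take the reward $\mathbf 1\{U>0\}$, where $U=\sum_{j=k}^{|z|}z(j)$. Then $\bar{\mathcal L}-\mathcal L_k=\epsilon\,\mathbb E[U\mathbf 1\{U>0\}]=\frac\epsilon2\mathbb E|U|$. Let $q=\lceil\tau/2\rceil$. The sum $U$ has at least $q$ terms with probability $\beta^{k+q-1}\ge\beta^k/2$. By Khintchine's inequality, a sum of at least $q$ fair signs has mean absolute value at least $\sqrt{q/2}\ge\sqrt\tau/2$. The lower bound follows. $\square$

## C Proof of Theorem 2

The main tool is a variance bound for bilinear forms. We write $\|c\|_F$ for the Frobenius norm.

**Lemma 3** (Variance of a bilinear form). *Let $Y_j=\phi_j(s_j,a_j)$ have mean zero, with $\operatorname{osc}\phi_j\le1$. For every finite deterministic vector $x$ and matrix $c$,*

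$$\operatorname{Var}\sum_jx_jY_j\le\tau\|x\|_2^2,\qquad \operatorname{Var}\sum_{i,j}c_{ij}X_iY_j\le8\epsilon^2\tau\|c\|_F^2.$$

*Proof.* We have $\operatorname{Var}Y_j\le\frac14$. By (3), $|\operatorname{Cov}(Y_l,Y_j)|\le\beta_{j-l-1}/4$ for $l<j$. The first claim follows because $(1+2\tau)/4\le\tau$.

Split $c$ into $c^-$ (entries with $j<i$) and $c^+$ (entries with $j\ge i$). The terms $X_i\sum_{j<i}c_{ij}Y_j$ are martingale differences. By (2) and the first claim, their sum has variance at most $\epsilon^2\tau\|c^-\|_F^2$.

For $c^+$, put $U_j=Y_j\sum_{i\le j}c_{ij}X_i$ and $\kappa_j^2=\epsilon^2\sum_{i\le j}c_{ij}^2$. Then $\|U_j\|_{L^2}\le\kappa_j$. Fix $l<j$, and let $g=\lfloor(j-l-1)/2\rfloor$ and $u=j-g$. Split $U_j=U'+U''$ according to $i<u$ or $i\ge u$, and split $\kappa_j^2=\kappa'^2+\kappa''^2$ in the same way.

- Since $|\mathbb E[Y_j|\mathcal F_u]|\le\beta_g$, we have $\|\mathbb E[U'|\mathcal F_u]\|_{L^2}\le\kappa'\beta_g$.
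- $\mathbb E[U''|\mathcal F_u]$ is a function of $s_u$ bounded in absolute value by $\kappa''$. Since $u-l-1\ge g$, (3) shows that $\mathbb E[U''|\mathcal F_{l+1}]$ has standard deviation at most $\kappa''\beta_g$.

As $U_l$ is $\mathcal F_{l+1}$-measurable, $|\operatorname{Cov}(U_l,U_j)|\le\sqrt2\,\kappa_l\kappa_j\beta_g$. Each value of $g$ arises from two values of $j-l$, so

$$\operatorname{Var}\sum_jU_j\le(1+4\sqrt2\,\tau)\sum_j\kappa_j^2\le7\epsilon^2\tau\|c^+\|_F^2.$$

Adding the two standard deviations and applying Cauchy–Schwarz finishes the proof. $\square$

*Proof of Theorem 2.* Let $W=(w_{j-i})_{0\le i,j<n}$ and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The operator norm of $W$ is at most $\|w\|_{\rm op}$, and $\|W\Pi\|_F\le\sqrt n\|w\|_2$. With $\rho=(\rho_j)_{j<n}$ and $Y=R-\rho$,

$$\hat{\mathcal L}_w=\tfrac1nX^\top W\Pi\rho+\tfrac1nX^\top W\Pi Y.$$

By (2), the first term has $L^2$ norm at most

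$$\frac\epsilon n\|W\Pi\rho\|_2\le\epsilon\|w\|_{\rm op}\sqrt{v_n/n}.\tag{5}$$

By Lemma 3, the second has standard deviation at most $3\epsilon\|w\|_2\sqrt{\tau/n}$. Its mean minus $\bar{\mathcal L}_n$ equals

$$\frac1n\sum_{j-i\ge k}(w_{j-i}-1)\Gamma_{ij}-\frac1{n^2}\sum_i(W\mathbf 1)_i\sum_j\Gamma_{ij}.$$

Since $\|W\mathbf 1\|_1\le n\|w\|_{\rm op}$, Lemma 2 bounds this in absolute value by

$$\epsilon\beta_{k-1}\sqrt\tau\sup_{t\ge k}|1-w_t|+\epsilon\tau\|w\|_{\rm op}/n.\tag{6}$$

The three bounds sum to the claim. $\square$

## D Proof of Theorem 3

We prove the upper bounds for the two windows, justify the choice between them, and then prove both lower bounds together. Implied constants depend only on the fixed parameters. Throughout, $\tau\le1/(1-\beta)$.

### D.1 Upper Bounds

Let $k=\lceil k_n\rceil$, so that $\beta_{k-1}=\mathcal O(n^{-1/2})$.

**The class $\mathcal N$.** Theorem 2 and Lemma 1(b), with $\sup_t|w_t^\star|\le\|w^\star\|_2$, give

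$$\|\hat{\mathcal L}_{w^\star}-\bar{\mathcal L}_n\|_{L^2}\le\frac{\epsilon\,\mathscr C\sqrt v\,k+\mathcal O(k^{3/4})}{\sqrt n}.\tag{7}$$

**The class $\mathcal S$.** From now on $W$ is the matrix of $w^\flat$. Here $\Pi\rho=0$, and the bias (6) is $\mathcal O(n^{-1/2})$. It remains to bound the standard deviation of $X^\top W\Pi Y$.

Put $g=\lceil\sqrt k\rceil$, and let $W'$ keep only the entries of $W$ with $g\le j-i<k$. Then $\|W\Pi-W'\|_F\le k+\sqrt{ng}$. By Lemma 3, replacing $W\Pi$ with $W'$ changes the standard deviation by $o(\sqrt{nk})$.

Let $\bar V(s)=\sum_{t\ge0}\mathbb E[Y_t|s_0=s]$. It has stationary mean zero and oscillation at most $\tau$. The variables $M_j=Y_j+\bar V(s_{j+1})-\bar V(s_j)$ satisfy $\mathbb E[M_j|\mathcal F_j]=0$ and $|M_j|\le1+\tau$. By telescoping, $\mathbb EM_j^2$ equals the long-run variance. With $Z_j=\sum_iW'_{ij}X_i$,

$$X^\top W'Y=\sum_jZ_jM_j+\sum_{i<n-g}X_i\big(\bar V(s_{i+g})-\bar V(s_{\min(i+k,n)})\big).$$

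Lemma 3, applied to $\bar V/\tau$, shows that the last sum has standard deviation $\mathcal O(\sqrt n)$. The terms $Z_jM_j$ are martingale differences. Moreover, $Z_j$ is $\mathcal F_{j-g+1}$-measurable, $\mathbb EZ_j^2\le k\epsilon^2$, and (3) gives

$$\mathbb E[M_j^2|\mathcal F_{j-g+1}]\le\sigma^2+(1+\tau)^2\beta^{g-1}.$$

So $\sum_jZ_jM_j$ has variance at most $nk\epsilon^2(\sigma^2+o(1))$, and

$$\mathcal R_n(\hat{\mathcal L}_{w^\flat},\mathcal S)\le(1+o(1))\,\epsilon^2\sigma^2k/n.\tag{8}$$

**Choosing the window.** Define

$$V=\frac{\|W\Pi\rho\|_2}{k\sqrt n},\qquad \hat V=\frac{\|W\Pi R\|_2}{k\sqrt n},\qquad H=\frac{\|W\Pi Y\|_2^2}{k^2n}.$$

Algorithm 1 chooses $w^\flat$ exactly when $\hat V\le2k^{-1/4}$. We have $|\hat V-V|\le\sqrt H$, and Lemma 3 gives $\mathbb EH\le\tau/k$.

The absolute row and column sums of $W\Pi$ are at most $2k$. Hence each partial derivative of $H$ on $[-1,1]^n$ is at most $8/n$ in absolute value. Two trajectories that first differ at $(s_t,a_t)$ can be continued by successive maximal couplings, so that they have merged by time $t+1+u$ with probability at least $1-\beta^u$. The expected number of differing rewards is then at most $1+1/(1-\beta)$. The Doob martingale of $H$ therefore has increments $\mathcal O(1/n)$. Azuma's inequality gives, for some $c>0$ and large $n$,

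$$\mathbb P(H>k^{-1/2})\le e^{-cn/k}.$$

Because $|X_i|\le\epsilon$ and $\|\Pi R\|_2\le\sqrt n(\sqrt{v_n}+1)$, both sampled losses are always $\mathcal O(k)$. The target is $\mathcal O(1)$ by Lemma 2. This event thus contributes $o(1/n)$ to the risk. Outside it there are three cases.

- On $\mathcal S$ we have $V=0$, so $w^\flat$ is chosen and (8) applies.
- On $\mathcal N$ with $V>3k^{-1/4}$, the window $w^\star$ is chosen and (7) applies.
- On $\mathcal N$ with $V\le3k^{-1/4}$, use the left side of (5) in the proof of Theorem 2. It shows that $\hat{\mathcal L}_{w^\flat}$ has mean squared error $\mathcal O(k^{3/2}/n)$. The algorithm's squared error is at most the sum of the two windows' squared errors, so (7) again gives the leading term.

This proves both upper bounds for Algorithm 1.

### D.2 Lower Bounds

We use the van Trees inequality (Gill & Levit (1995)) in the following form. Let $\theta$ have density $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$. In a smooth model with Fisher information at most $J$, every estimator satisfies

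$$\mathbb E(T-\alpha\theta)^2\ge\frac{\alpha^2}{J+\pi^2/\eta^2}.\tag{9}$$

Fix $\delta\in(0,\frac12)$. Put $m=\lfloor(1-\delta)k_n\rfloor$ and $\eta=n^{-1/2}\log n$, and give $\theta$ this prior. Then $\beta^{-m}\le n^{(1-\delta)/2}$ and $\pi^2/\eta^2=o(n)$. The notation $\tilde{\mathcal O}$ hides powers of $\log n$ and dependence on $\delta$.

**Step 1: the instances.** Take the stationary memory chain of Appendix B, keeping only the first $m$ letters of each word. Given $h\in[-1,1]^m$, define

$$\psi(z)=\sum_{j=1}^{|z|}h_j\beta^{-j}z(j),\qquad u_t=\sum_{j=1}^mh_ja_{t-j},\qquad e_t=\theta(\psi(z_t)-u_t).$$

Condition on $\theta$ and the actions $a=(a_{-m},\dots,a_{n-1})$. Then $e_t$ has mean zero and depends only on the $m$ erasure coins preceding time $t$. We have $|\psi|\le m\beta^{-m}$, and Minkowski's inequality gives $\mathbb E[\psi(z_t)^2|a]\le m^2\beta^{-m}$. Therefore

$$|\theta\psi|,\ |e_t|=\tilde{\mathcal O}(n^{-\delta/2}),\qquad \mathbb E[e_t^2|\theta,a]=\tilde{\mathcal O}(n^{-(1+\delta)/2}).\tag{10}$$

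*For $\mathcal S$*, take $h_j=1$ and $\lambda=(1-\delta)\sigma$. Add to the state a sign $y_t$, drawn with mean $\theta\psi(z_t)$ given $z_t$, and let $R_t=\frac12+\lambda y_t$. Erasure leads to a fixed distribution, so $\beta_1\le\beta$. Signs at distance at least $m$ are independent, and the other covariances between distinct signs are $\tilde{\mathcal O}(n^{-\delta})$. The long-run variance is thus $\lambda^2(1+o(1))$, and the instance lies in $\mathcal S$ for large $n$. Since $\Gamma_{i,i+j}=\epsilon\lambda\theta$ for $1\le j\le m$ and is zero otherwise,

$$\bar{\mathcal L}_n=\alpha\theta,\qquad\alpha=(1+o(1))\,\epsilon\lambda m.$$

*For $\mathcal N$*, take the maximizer $h$ in (4) and let $R_t=b_t+\theta\psi(z_t)$. Then $\rho_t=b_t$, so for large $n$ the instance lies in $\mathcal N$ whenever $\|b\|_2^2\le nv$. Here

$$\bar{\mathcal L}_n=\alpha\theta,\qquad\alpha=\epsilon\sum_jh_j(1-j/n)=(1+o(1))\,\epsilon\Lambda_m.$$

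Draw $b=(b_t)_{t<n}$, independently of $\theta$, from the centered stationary Gaussian sequence with spectral density

$$f(x)=v\big((1-2\delta)|\Phi_h(x)|+\delta\big).$$

Let $\Sigma$ be its covariance matrix. Then $\mathbb E\|b\|_2^2=(1-\delta)nv$ and $\operatorname{Var}\|b\|_2^2=2\operatorname{tr}\Sigma^2=\mathcal O(nm^2)$. Our prior is this law conditioned on $\|b\|_2^2\le nv$. By Chebyshev's inequality, removing the conditioning costs $\tilde{\mathcal O}(1/n)$ in total variation.

**Step 2: hiding the words.** Identify the set of words with a finite cyclic group. At each time draw a fresh uniform label $x_t\in\{1,\dots,n^3\}$. In the state, replace $z_t$ by $(x_t,z_t+K(x_t))$, where $K$ maps labels to the group. For each fixed $K$ this is a fully observed MDP in the same class, with the same target.

Give $K$ the uniform prior. The labels are distinct with probability at least $1-1/n$. On that event, the masked words are independent, uniform, and independent of the other variables. At a cost of $1/n$ in total variation, we may therefore treat labels and masked words as independent noise. The remaining data are the actions and rewards. We also reveal $a_{-m},\dots,a_{-1}$, which can only help the estimator.

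**Step 3: removing the erasures.** Define the *reduced model* by setting $e=0$. For $\mathcal S$, the signs $y_t$ are then conditionally independent with means $\theta u_t$. For $\mathcal N$, the rewards are $R=\theta u+b$ with $b\sim N(0,\Sigma)$.

Condition on $\theta$ and $a$, and let $e'$ be an independent copy of $e$. For $\mathcal S$, the $\chi^2$ divergence of the true reward law from the reduced law satisfies

$$1+\chi^2=\mathbb E\prod_t\Big(1+\frac{e_te_t'}{1-\theta^2u_t^2}\Big).$$

For $\mathcal N$, write $b$ as white noise of variance $\delta v$ plus an independent Gaussian vector, and condition on the latter too. Then

$$1+\chi^2=\mathbb E\exp\Big(\frac1{\delta v}\sum_te_te_t'\Big).$$

Both expressions are at most $\mathbb E\exp(\sum_tc_te_te_t')$ for nonrandom $0\le c_t=\mathcal O(1)$. The products $e_te_t'$ have mean zero and are independent within each residue class modulo $m$. Apply Hölder's inequality across the classes. Then use $e^x\le1+x+x^2$ for $|x|\le1$, which is applicable by (10):

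$$1+\chi^2\le\prod_t\big(\mathbb E\exp(mc_te_te_t')\big)^{1/m}\le\exp\Big(m\sum_tc_t^2(\mathbb Ee_t^2)^2\Big)=1+\tilde{\mathcal O}(n^{-\delta}).$$

Combining the three steps, the joint laws of $\theta$ and the data in the true and reduced models differ by $\tilde{\mathcal O}(n^{-\delta/2})$ in total variation. Clipping $T$ to $[-\alpha\eta,\alpha\eta]$ cannot increase its error, and bounds its squared error by $4\alpha^2\eta^2=\tilde{\mathcal O}(1/n)$. The two Bayes risks therefore differ by $o(1/n)$.

**Step 4: information in the reduced models.** For $\mathcal S$, the Fisher information is

$$\sum_t\mathbb E\frac{u_t^2}{1-\theta^2u_t^2}\le\frac{nm}{1-\eta^2m^2}.$$

By (9), every estimator satisfies

$$\mathcal R_n(T,\mathcal S)\ge(1-o(1))(1-\delta)^3\,\epsilon^2\sigma^2k_n/n.$$

For $\mathcal N$, the information is $\mathbb E[u^\top\Sigma^{-1}u]$. For every $p\in\mathbb R^n$, Parseval's identity gives

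$$p^\top\Sigma^{-1}p=\sup_{q\in\mathbb R^n}\int_0^1\big(2\operatorname{Re}(\Phi_q\overline{\Phi_p})-f|\Phi_q|^2\big)\le\int_0^1\frac{|\Phi_p|^2}{f}.$$

Write $u=\sum_ia_ih^{(i)}$, where $h^{(i)}$ is the shift of $h$ by $i$, restricted to $\{0,\dots,n-1\}$. Cross terms vanish in expectation. At most $n$ shifts are complete. At most $2m$ are cut by an endpoint, and each of those contributes at most $m/(\delta v)$. Hence, by (4),

$$\mathbb E[u^\top\Sigma^{-1}u]\le n\int_0^1\frac{|\Phi_h|^2}f+\frac{2m^2}{\delta v}\le\frac n{(1-2\delta)v}+o(n).$$

By (9) and Lemma 1(a), every estimator satisfies

$$\mathcal R_n(T,\mathcal N)\ge(1-o(1))(1-2\delta)(1-\delta)^2\,\mathscr C^2\epsilon^2vk_n^2/n.$$

Letting $\delta\to0$ after $n\to\infty$ proves both lower bounds. $\square$

## E Proof of Proposition 1

Fix $\delta\in(0,1)$ and put $m=\lfloor(1-\delta)k_n\rfloor$. We show that short windows have too much bias and long windows have too much variance.

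**Case $k\le m$.** Use the stationary memory chain with words of length at most $m$. Let the reward be $z(k)/2$ if $|z|\ge k$, and zero otherwise. This instance lies in $\mathcal N$, and its only nonzero influences are $\Gamma_{i,i+k}=\epsilon\beta^k/2$. So $\mathbb ET=0$ for every critic, while $\bar{\mathcal L}_n=\epsilon\beta^k(1-k/n)/2$. The squared bias is at least a constant times $n^{-(1-\delta)}$, which exceeds the claimed bound for large $n$.

**Case $k>m$.** Use one state, the same policies, and rewards $R_t=b_t$. The target is zero. By orthogonality of martingale differences, the mean squared error at a fixed $b$ is

$$\frac{\epsilon^2}{n^2}\sum_i\mathbb E(G_i-f_i)^2.$$

With independent standard normal variables $\zeta_t$, draw

$$b_t=\sum_{j=0}^{m-1}c_j\zeta_{t-j},\qquad c_j=\sqrt{\frac{2(1-\delta)v}m}\,\cos\frac{\pi j}{2m}.$$

Then $\mathbb Eb_t^2\to(1-\delta)v$ and the sequence is $m$-dependent. By Chebyshev's inequality, the event $E=\{\|b\|_2^2\le nv\}$ has probability $1-o(1)$.

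For $i\le n-m$, condition on the actions and on $(\zeta_t)_{t<i}$. This determines $f_i$. The last $m$ innovations entering $G_i$ are independent of the conditioning, so $G_i$ is conditionally Gaussian with variance at least

$$s^2=\sum_{u=0}^{m-1}(c_0+\dots+c_u)^2=(1+o(1))(1-\delta)\frac{4vm^2}{\pi^2}.$$

Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. Thus, for every fixed $M>0$,

$$\mathbb E\big[(G_i-f_i)^2\mathbf 1_E\big]\ge s^2\big(\mathbb E\min\{\zeta_0^2,M\}-M\,\mathbb P(E^c)\big).$$

On $E$ the instance belongs to $\mathcal N$. Summing over $i\le n-m$, and letting $n\to\infty$, then $M\to\infty$, then $\delta\to0$, proves the claim. $\square$
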